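# Computing the Joint Spectral Radius of Almost Every Family with a Strictly Invariant Cone in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a fixed dimension, Protasov's geometric algorithm computes the joint spectral radius with relative error $\varepsilon$ in time polynomial in $1/\varepsilon$. We replace this bound by $\exp\big(C\ln^{\alpha}\frac1\varepsilon\big)$ for Lebesgue almost every finite family of real operators with a common strictly invariant cone, in particular for almost every family of positive matrices. The dimension is arbitrary, and the constants $\alpha<1$ and $C$ depend on the family. The algorithm certifies its answer by a polytope norm and by a matrix product, whose sizes obey the same bound.

For almost every such family we also show that the spectral radii of products of length at most $k$ approximate the joint spectral radius with error $O(\exp(-c\ln^{\beta}k))$ for some $\beta>1$.

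## I. INTRODUCTION

The joint spectral radius (JSR) governs the stability of switching systems, the regularity of wavelets and the growth of many combinatorial quantities [3]. Let $A=(A_0,\dots,A_{m-1})$ be a family of linear operators in $\mathbb R^d$, where $m,d\ge2$. We regard it as a point of $\mathbb R^N$, $N=md^2$. For a word $w=w_1\dots w_k$ in the letters $0,\dots,m-1$ we write $|w|=k$ and $A_w=A_{w_1}\cdots A_{w_k}$.

*Definition 1:* The joint spectral radius of $A$ is
$$\hat\rho=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}.$$

Every product gives a lower bound $\rho(A_w)^{1/|w|}\le\hat\rho$, where $\rho$ is the usual spectral radius. Every centrally symmetric convex body $M$ with $A_aM\subset\lambda M$ for all $a$ gives an upper bound $\hat\rho\le\lambda$. Protasov [1], [2] proved that for an irreducible family the upper bound is attained on an invariant body, and derived an algorithm for computing $\hat\rho$ with relative error $\varepsilon$. It makes $O(1/\varepsilon)$ iterations with polytopes having $O(\varepsilon^{(1-d)/2})$ vertices. For $d=2$ it takes $O(\varepsilon^{-3/2})$ operations.

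The later estimates for tensor liftings [5] and sums of squares [6] also involve a power of $1/\varepsilon$ in fixed dimension. When the dimension varies, approximation is NP-hard [4]. In practice, branch and bound [7] and the invariant polytope algorithm [8] are much faster, and the latter often finds $\hat\rho$ exactly. For this the JSR must be attained at a finite product, which is not always the case [9]. Maesumi [10] conjectured that the exceptional families have measure zero. We know of no proof of this for positive matrices of arbitrary size, nor of a subpolynomial complexity bound for almost all of them. The lower bounds given by products of length at most $k$ converge to $\hat\rho$ [11]. The error is $o(1/k)$ by [1], and $O(k^{-r})$ for every $r$ by a theorem of Morris [12].

We work with the following class.

*Definition 2:* A closed convex pointed cone $K$ with nonempty interior is *strictly invariant* for $A$ if $A_a(K\setminus\{0\})\subset\operatorname{int}K$ for all $a$.

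Any cone that lies in $K$ and contains all the sets $A_a(K\setminus\{0\})$ in its interior is strictly invariant as well. We may therefore assume that $K$ is polyhedral with rational generators.

Our main result is Theorem 1. For almost every family with a strictly invariant cone, it provides a number $\lambda$, a polytope $M$ and a word $w$ such that
$$A_aM\subset\lambda M\ \text{ for all }a,\qquad \frac{\lambda}{1+\varepsilon}\le\rho(A_w)^{1/|w|}\le\hat\rho\le\lambda, \tag{1}$$
in at most $\exp\big(C\ln^\alpha\frac1\varepsilon\big)$ operations. Here $\alpha<1$ and $C$ depend on the family. Thus the running time and the number of vertices grow more slowly than any power of $1/\varepsilon$. Theorem 2 improves the rate of Morris for the same families. We make no claim for families without such a cone, and we do not improve the worst-case bound.

The polytope $M$ need not be close to an invariant body. It is built with high resolution only along the words that can occur in the fastest growing products, and we prove that such words are few. Related qualitative results are the zero entropy theorems for certain $2\times2$ families [13] and for analytic potentials on the circle [14]. Prevalence of periodic maximizing measures is proved in [15], with perturbations from an infinite-dimensional function space. We have only $N$ parameters, and we use them by the analytic transversality method of Hochman [17], which Solomyak and Takahashi [16] applied to positive matrices.

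Section II defines the lists of words, and Section III constructs the polytope. Section IV shows that points of an orbit are typically in general position. In Section V we use this to count the words. Section VI contains the algorithm and the main theorems.

## II. ADMISSIBLE WORDS

Fix a rational polyhedral cone $K$ as above. Let $\mathcal P\subset\mathbb R^N$ be the set of families for which $K$ is strictly invariant. This set is open and convex. Fix a compact set $\mathcal F\subset\mathcal P$ consisting of families of nonsingular operators.

Let $K^*$ be the dual cone. Choose rational vectors $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^*$ with $\langle e^*,e\rangle=1$, and put
$$\varphi(w)=\varphi_A(w)=\langle e^*,A_we\rangle .$$
The letters $C,c$ denote positive constants that depend only on $\mathcal F$ and on the fixed data, and may change from line to line.

Since $e\pm x\in K$ for small $x$, and $\langle e^*,y\rangle\ge c\|y\|$ on $K$, we have $c\|A_w\|\le\varphi(w)\le C\|A_w\|$. So $\varphi$ can replace the norm in Definition 1.

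*Lemma 1:* There are rational numbers $\theta\in(0,1)$ and $c_0\ge1$ such that, for all $A$ in a neighbourhood of $\mathcal F$, all nonempty words $z$, and all nonzero $x,x'\in K$, $f,f'\in K^*$,
$$\left|\ln\frac{\langle f,A_zx\rangle\langle f',A_zx'\rangle}{\langle f,A_zx'\rangle\langle f',A_zx\rangle}\right|\le c_0\theta^{|z|}. \tag{2}$$

*Proof:* The left-hand side is at most the Hilbert projective distance between $A_zx$ and $A_zx'$. On a compact neighbourhood of $\mathcal F$ in $\mathcal P$, the sets $A_a(K\setminus\{0\})$ have Hilbert diameter at most some $\Delta$. By Birkhoff's theorem [18], each $A_a$ contracts this distance by the factor $\tanh(\Delta/4)<1$. ∎

Put
$$c_2=c_0\theta^{-1/2}\sum_{D\ge0}(2D+1)\theta^{D/2}$$
and fix an integer $c_1$ with $\ln(1+c_1)\ge2c_0+c_2$.

For each power of two $n$ we define a *list* $L_n=L_n(A)$ of words of length $n$. The list $L_1$ consists of all letters. Given $L_n$, call the words $uv$ with $u,v\in L_n$ *candidates*. A candidate $w$ is *rejected* if there are a candidate $w'$ and an integer $1\le r\le n$ such that $w$ and $w'$ have the same first $r$ letters and the same last $r$ letters, and
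$$\varphi(w')>(1+c_1\theta^r)\,\varphi(w). \tag{3}$$
We call $w'$ a *substitute* for $w$. The candidates that are not rejected form $L_{2n}$.

A word is *admissible* if none of its factors (blocks of consecutive letters) is rejected. By induction, an admissible word whose length is a power of two belongs to the corresponding list.

*Lemma 2:* Let (2) hold for $A$. If a rejected factor $w$ of a word $V$ is replaced by its substitute, then $\varphi(V)$ is multiplied by at least $\exp(c_2\theta^{|w|/2})$.

*Proof:* Write $V=PwS$, $w=zuz'$ and $w'=zu'z'$, where $|z|=|z'|=r\le|w|/2$. Applying (2) to $z$ and then to $z'$ gives
$$\left|\ln\frac{\varphi(Pw'S)}{\varphi(PwS)}-\ln\frac{\varphi(w'S)}{\varphi(wS)}\right|\le c_0\theta^r,\qquad
\left|\ln\frac{\varphi(w'S)}{\varphi(wS)}-\ln\frac{\varphi(w')}{\varphi(w)}\right|\le c_0\theta^r.$$
By concavity, $\ln(1+c_1\theta^r)\ge\theta^r\ln(1+c_1)$. Hence (3) shows that $\ln\varphi(V)$ increases by at least $c_2\theta^r\ge c_2\theta^{|w|/2}$. ∎

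## III. ALMOST INVARIANT POLYTOPES

Let (2) hold for $A$, and let $n$ be a power of two. We turn the lists into a norm by means of a labelled graph, in the spirit of path-complete Lyapunov functions [19].

The vertices of the graph $G_n$ are the admissible words of length at most $n$, including the empty word. For any word $V$, let $[V]$ be its longest prefix that is a vertex. Factors of admissible words are admissible, so $[aV]=[a[V]]$ for every letter $a$. To each vertex $w$ we attach the polytope
$$T_w=\{x\in A_wK:\ \langle e^*,x\rangle=1\}.$$
It has no more vertices than $K$ has extreme rays. For each letter $a$ we draw an edge from $w$ to $[aw]$, labelled $a$, with weight
$$g(a,w)=\max_{x\in T_w}\langle e^*,A_ax\rangle .$$
The weight of a walk is the product of the weights of its edges. A walk that starts at $w$ and reads a word $U$ from right to left ends at $[Uw]$.

Let $V$ be nonempty. The point $A_Ve/\varphi(V)$ lies in $T_{[V]}$, so (2) gives
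$$\exp\big(-c_0\theta^{|[V]|}\big)\,g(a,[V])\le\frac{\varphi(aV)}{\varphi(V)}\le g(a,[V]). \tag{4}$$
Let $\Gamma$ be the largest geometric mean of the weights along a cycle of $G_n$. Let $G_n^0$ be the subgraph induced by the words of length exactly $n$.

*Proposition 1:*

a) For every $\lambda\ge\Gamma$ there are numbers $h(w)\ge1$ such that the polytope
$$M=\operatorname{Conv}\bigcup_w\big(\pm h(w)T_w\big) \tag{5}$$
has nonempty interior and satisfies $A_aM\subset\lambda M$ for all $a$.

b) $\Gamma\le e^{c_0\theta^n}\hat\rho$.

c) The graph $G_n^0$ has a cycle. If $W$ is the word read along a simple cycle of $G_n^0$ with the largest geometric mean, then $\rho(A_W)^{1/|W|}\ge e^{-c_0\theta^n}\hat\rho$.

*Proof:* a) Let $h(w)$ be the maximum of $\lambda^{-k}\cdot(\text{weight})$ over all walks of length $k\ge0$ ending at $w$. It is finite because $\lambda\ge\Gamma$, and it satisfies
$$h(w)g(a,w)\le\lambda h([aw]).$$
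Since $A_{aw}K\subset A_{[aw]}K$, for $x\in T_w$ we have $A_ax=\langle e^*,A_ax\rangle x'$ with $x'\in T_{[aw]}$. Therefore $A_a(h(w)x)\in\lambda M$. The polytope attached to the empty word spans $\mathbb R^d$, so $M$ has nonempty interior.

b) Take a cycle with mean $\Gamma$ through a vertex $w$. The empty word has no incoming edges, so it is not on the cycle. Go around the cycle many times, making $k$ steps and reading a word $U$. Put $V=Uw$ and $D_i=|[V_iV_{i+1}\dots]|$. By (4),
$$\Gamma^k\le\frac{\varphi(V)}{\varphi(w)}\exp\Big(\sum_{i=2}^{k+1}c_0\theta^{D_i}\Big). \tag{6}$$
The positions with $D_i=n$ contribute at most $c_0k\theta^n$ to the sum. The last $n$ positions of $V$ contribute at most $c_0n$. For each remaining position $i$, the factor occupying the interval $[i,i+D_i]$ is not admissible, so it contains a rejected word.

Go through all occurrences of rejected words in $V$ in order of nondecreasing length. Select an occurrence if it is disjoint from those already selected. Then every occurrence meets a selected one of no greater length. So we can assign each remaining position $i$ to a selected occurrence $F$ that meets $[i,i+D_i]$ and has $|F|\le D_i+1$.

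For given $F$ and $D$, at most $|F|+D\le2D+1$ positions with $D_i=D$ are assigned to $F$. The total contribution of the positions assigned to $F$ is therefore at most
$$c_0\sum_{D\ge|F|-1}(2D+1)\theta^D\le c_2\theta^{|F|/2}.$$
Replace the selected occurrences by their substitutes, one at a time. By Lemma 2 and (6), the resulting word $V'$, of length $k+|w|$, satisfies
$$\Gamma^k\le\frac{\varphi(V')}{\varphi(w)}\exp(c_0k\theta^n+c_0n).$$
Taking $k$th roots and letting $k\to\infty$ proves b).

c) By Lemma 2, a word $V$ that maximizes $\varphi$ among the words of length $k+n$ is admissible. Start at its suffix $w$ of length $n$ and read its other letters. This gives a walk of length $k$ in $G_n^0$, and by (4) its weight is at least $\varphi(V)/\varphi(w)$. Since $k$ is arbitrary, $G_n^0$ has a cycle, and its largest geometric cycle mean $\Gamma_0$ is at least $\hat\rho$.

If a cycle with mean $\Gamma_0$ starts at $w$ and reads $W$, then (4) gives
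$$\varphi(W^kw)\ge\varphi(w)\big(e^{-c_0\theta^n}\Gamma_0\big)^{k|W|}\qquad\text{for all }k.$$
The claim follows from Gelfand's formula. ∎

## IV. GENERAL POSITION OF THE ORBIT

For nonzero vectors $x_1,\dots,x_k$ put
$$\omega(x_1,\dots,x_k)=\frac{\|x_1\wedge\dots\wedge x_k\|}{\|x_1\|\cdots\|x_k\|}.$$
Words of equal length are called *$j$-separated* if any two of them differ in one of the first $j$ positions. We show that $\omega$ is rarely small on the corresponding points of the orbit of $e$. As in [16], [17], the estimate comes from analytic dependence on the family. We need its explicit dependence on $j$.

First we construct a family whose orbit lies on the moment curve. Let $b_0=e$, and let $b_1,\dots,b_{d-1}$ be a basis of the hyperplane orthogonal to $e^*$. Put $v(\tau)=\sum_{i=0}^{d-1}\tau^ib_i$. For $\gamma>0$ the formula
$$A_a^\circ\,v(\tau)=v\big(\gamma(\tau+a)\big),\qquad\tau\in\mathbb R,$$
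defines a linear operator $A_a^\circ$. As $\gamma\to0$, it tends to the operator $x\mapsto\langle e^*,x\rangle e$. So we can fix $\gamma\le\frac1{2m}$ with $A^\circ\in\mathcal P$. Then
$$A_w^\circ e=v(\tau_w),\qquad\tau_w=\sum_iw_i\gamma^i,$$
and $|\tau_w-\tau_{w'}|\ge\gamma^j/2$ whenever $w,w'$ are $j$-separated.

Let $\mathcal D\subset\mathcal P$ be a compact convex set containing $\mathcal F$ and $A^\circ$.

*Lemma 3:* There is a neighbourhood $\mathcal U$ of $\mathcal D$ in $\mathbb C^N$ on which all the maps $A\mapsto x(w)=A_we/\varphi_A(w)$ are holomorphic and bounded by a constant independent of $w$.

*Proof:* We use the complexified cone of Rugh [20],
$$\mathcal C=\{\zeta(x+iy):\ \zeta\in\mathbb C,\ |\zeta|=1,\ x,y\in K\}.$$
It is closed and invariant under multiplication by complex numbers. For $z=\zeta(x+iy)\in\mathcal C$,
$$|\langle e^*,z\rangle|^2=\langle e^*,x\rangle^2+\langle e^*,y\rangle^2\ge c\|z\|^2. \tag{7}$$
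Every nonzero $z\in\mathcal C$ has such a representation with both $x$ and $y$ nonzero: if one of them vanishes, multiply by $e^{\pm i\pi/4}$ and adjust $\zeta$. Hence for $A\in\mathcal D$ each $A_a$ maps $\mathcal C\setminus\{0\}$ into $(\operatorname{int}\mathcal C)\setminus\{0\}$. By compactness, the same is true for all $A$ in a complex neighbourhood $\mathcal U$ of $\mathcal D$. There $A_we\in\mathcal C\setminus\{0\}$, and (7) completes the proof. ∎

The next lemma is a standard inequality of Cartan–Remez type. We include a proof, and write $\operatorname{mes}$ for Lebesgue measure in $\mathbb R^N$.

*Lemma 4:* Let $f$ be holomorphic on $\mathcal U$, with $|f|\le1$ and $|f(A^\circ)|\ge e^{-J}$, where $J\ge1$. Then for all $\eta>0$,
$$\operatorname{mes}\{A\in\mathcal D:\ |f(A)|<\eta\}\le C\eta^{c/J}.$$

*Proof:* Choose a bounded convex complex neighbourhood $\Omega$ of $[0,1]$ such that $A^\circ+z(A-A^\circ)\in\mathcal U$ for all $z\in\Omega$ and $A\in\mathcal D$. Map $\Omega$ conformally onto the unit disc by $\psi$, with $\psi(0)=0$. Fix $r_1<1$ with $|\psi|<r_1$ on $[0,1]$.

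Given $A\in\mathcal D$, let $p(z)=f(A^\circ+z(A-A^\circ))$. Let $z_1,\dots,z_k$ be its zeros with $|\psi(z_i)|<r_1$, counted with multiplicity. Divide $p\circ\psi^{-1}$ by the Blaschke product with zeros $\psi(z_i)$. The quotient has modulus at most $1$, so $e^{-J}\le r_1^k$ and $k\le CJ$.

The quotient has no zeros in the disc of radius $r_1$, and its modulus at the origin is at least $e^{-J}$. By Harnack's inequality, its modulus on $\psi([0,1])$ is at least $e^{-CJ}$. Since $\psi^{-1}$ is Lipschitz on that disc, we obtain
$$|p(\tau)|\ge e^{-CJ}\prod_{i=1}^k|\tau-z_i|,\qquad\tau\in[0,1].$$
Take $\beta=c/J$ with $c$ so small that $\beta k\le\frac12$. If $k\ge1$, then
$$\prod_i|\tau-z_i|^{-\beta}\le\frac1k\sum_i|\tau-z_i|^{-\beta k},$$
and the right-hand side has integral at most $3$ over $[0,1]$. Thus $\int_0^1|p|^{-\beta}\le C$ in all cases. Integration in polar coordinates centred at $A^\circ$ gives $\int_{\mathcal D}|f|^{-\beta}\le C$, and Markov's inequality finishes the proof. ∎

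*Proposition 2:* Let $2\le k\le d$, and let the words $w^1,\dots,w^k$ be $j$-separated. Then for all $\eta\in(0,1)$,
$$\operatorname{mes}\{A\in\mathcal F:\ \omega(A_{w^1}e,\dots,A_{w^k}e)<\eta\}\le C\eta^{c/j}. \tag{8}$$
If $w,w'$ have equal length and different last letters, then
$$\operatorname{mes}\{A\in\mathcal F:\ \omega(A_w^Te^*,A_{w'}^Te^*)<\eta\}\le C\eta^{c}. \tag{9}$$
The constants do not depend on $j$ or on the words.

*Proof:* Let $f(A)$ be the determinant formed by the first $k$ coordinates of $x(w^1),\dots,x(w^k)$ in the basis $(b_i)$. By Lemma 3, we can multiply it by a fixed constant so that $|f|\le1$ on $\mathcal U$. On $\mathcal F$ we have $|f|\le C\omega(A_{w^1}e,\dots,A_{w^k}e)$. At $A^\circ$ the determinant is a Vandermonde determinant, so
$$|f(A^\circ)|\ge c(\gamma^j/2)^{d^2}\ge e^{-Cj}.$$
Lemma 4 gives (8).

Transposition preserves Lebesgue measure and maps $\mathcal P$ onto the corresponding set for $K^*$. Inequality (9) is (8) for the transposed families and the reversed words, with $k=2$, $j=1$, and with $e$ and $e^*$ interchanged. ∎

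## V. ESTIMATES FOR THE LENGTH OF THE LISTS

We say that $B\in\mathcal P$ is *$n$-close* to $A$ if
$$|\ln\varphi_B(w)-\ln\varphi_A(w)|\le\theta^n\qquad\text{for all }|w|\le n.$$
The case $B\ne A$ is needed only to allow rounding of the input.

*Proposition 3:* There are $\alpha\in(0,1)$ and $C$ with the following property. For every $t\ge1$ there is a set $E_t\subset\mathcal F$ with $\operatorname{mes}E_t\le e^{-t}$ such that
$$|L_k(B)|\le\exp\big(Ct^{1-\alpha}n^\alpha\big)$$
whenever $A\in\mathcal F\setminus E_t$, the numbers $k\le n$ are powers of two, and $B$ is $n$-close to $A$.

The idea is to beat the trivial bound $|L_{Ql}|\le|L_l|^Q$ by a fixed power of $|L_l|$. Surviving words with the same long prefix and suffix have almost equal values of $\varphi$. Too many such words would force points of the orbit close to a hyperplane, which Proposition 2 makes unlikely. The lists themselves depend on the family, so we must first count the possible lists.

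Let $Q=2R+2$ be a large power of two, to be chosen below, and define $\alpha$ by
$$Q^\alpha=Q-\tfrac18 .$$
Let $l_0$ be the least power of two that is at least $\max\{t,12,4\ln d\}$. Put
$$l_\nu=l_0Q^\nu,\qquad s_\nu=ml_0Q^{\alpha\nu},\qquad\nu\ge0.$$
Define a function $\sigma$ on the powers of two by
$$\sigma(n)=mn\ \ (n\le l_0),\qquad\sigma(2^il_\nu)=2^is_\nu\ \ (1\le2^i<Q).$$
Then $\frac32\sigma(n)\le\sigma(2n)\le2\sigma(n)$. It follows that
$$\ln n\le\sqrt n\le\sigma(n)\le mn. \tag{10}$$
The definition also gives
$$\sigma(n)\le mQ\,l_0^{1-\alpha}n^\alpha. \tag{11}$$
Until $Q$ is chosen, all constants are independent of $Q$, $t$ and $\nu$.

Let $\mathcal L_n$ be the collection of all lists $L_n(B)$, where $B$ ranges over the families in $\mathcal P$ with $|L_k(B)|\le e^{\sigma(k)}$ for all powers of two $k\le n$.

*Lemma 5:* $|\mathcal L_n|\le e^{C_1\sigma(n)}$, where $C_1$ depends only on $N$.

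*Proof:* We use the bound of Warren and of Pollack and Roy [21], [22]: any $q$ real polynomials of degree at most $D$ in $N$ variables realize at most $(C_NqD)^N$ sign vectors in $\{-,0,+\}^q$.

Given $L_k\in\mathcal L_k$, the list $L_{2k}$ is determined by the signs of the polynomials $\varphi_B(w')-(1+c_1\theta^r)\varphi_B(w)$ in the entries of $B$. There are at most $ke^{4\sigma(k)}$ of them, each of degree at most $2k$. By (10),
$$|\mathcal L_{2k}|\le e^{C\sigma(k)}|\mathcal L_k|,$$
with $C$ depending only on $N$. Finally, $|\mathcal L_1|=1$, and the sum of $\sigma(k)$ over the powers of two $k<n$ is at most $2\sigma(n)$. ∎

Fix $\nu$, and write
$$l=l_\nu,\qquad s=s_\nu,\qquad j=\Big\lceil\frac{4l\ln d}{s}\Big\rceil,\qquad\eta=\theta^{Rl/4}.$$
Since $s\le ml$, we have $j\le(4\ln d+m)l/s$. So the right-hand sides of (8) and (9) are at most $Ce^{-c_3Rs}$ for a constant $c_3>0$.

Let $L\in\mathcal L_l$, and let $L^R$ be the set of concatenations of $R$ words of $L$. Call $S\in L^R$ *degenerate* for $A$ if at least one of the following holds.

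1. There are $j$-separated suffixes $v_1,\dots,v_d$ of words of $L$ with $\omega(A_{v_1S}e,\dots,A_{v_dS}e)<\eta$.
2. There are prefixes $u,u'$ of words of $L$, of equal length and with different last letters, with $\omega(A_{Su}^Te^*,A_{Su'}^Te^*)<\eta$.

*Lemma 6:* If $R$ is large enough, then outside a subset of $\mathcal F$ of measure at most $\frac12e^{-s}$, every $L\in\mathcal L_l$ has at most $e^{(R-1)s}$ degenerate words in $L^R$.

*Proof:* Fix $L$. There are at most $e^{Rs}$ words $S$, and for each of them at most $2le^{ds}$ tuples to examine. By Proposition 2, the integral over $\mathcal F$ of the number of degenerate words is at most
$$Cl\,e^{(R+d-c_3R)s}.$$
By Markov's inequality and (10), this number exceeds $e^{(R-1)s}$ on a set of measure at most $Ce^{(d+2-c_3R)s}$. By Lemma 5, the union of these sets over all $L$ has measure at most $Ce^{(C_1+d+2-c_3R)s}$. This is at most $\frac12e^{-s}$ for large $R$. ∎

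Let $\Lambda$ bound the condition numbers $\|A_a\|\,\|A_a^{-1}\|$ on $\mathcal F$. Choose $c_4\ge1$ with $(1+c_1x)e^{2x}\le1+c_4x$ for $x\in[0,1]$. We now fix $Q$ so large that Lemma 6 holds and
$$d^{d/2}c_4\,\Lambda^{d+2}\theta^{R/2}<1. \tag{12}$$
Let $E_t$ be the union over $\nu$ of the exceptional sets of Lemma 6. Since $s_0\ge t$ and $s_{\nu+1}\ge s_\nu+1$, we have $\operatorname{mes}E_t\le e^{-t}$.

*Lemma 7:* Let $A\in\mathcal F\setminus E_t$, and let $B$ be $n$-close to $A$, where $n\ge Ql$. If $L=L_l(B)$ belongs to $\mathcal L_l$, then $|L_{Ql}(B)|\le e^{(Q-1/8)s}$.

*Proof:* Every word of $L_{Ql}(B)$ has the form $PuvS$ with $P,S\in L^R$ and $u,v\in L$. By Lemma 6, at most $2e^{(Q-1)s}$ of these words have $P$ or $S$ degenerate for $A$.

Fix nondegenerate $P$ and $S$, and put
$$\mathcal G=\{(u,v)\in L\times L:\ PuvS\in L_{Ql}(B)\}.$$
The words $PuvS$ with $(u,v)\in\mathcal G$ share their first $Rl$ and their last $Rl$ letters, and none of them was rejected. So the ratio of any two of their values $\varphi_B$ is at most $1+c_1\theta^{Rl}$. By closeness, the ratio of any two of their values $\varphi_A$ is at most $1+\delta$, where $\delta=c_4\theta^{Rl}$.

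We claim that for any $u\ne u'$ the set
$$\mathcal V=\{v:\ (u,v)\in\mathcal G,\ (u',v)\in\mathcal G\}$$
has at most $e^{s/2}$ elements.

Cut the words of $\mathcal V$, at the same positions, into $\lceil l/j\rceil$ pieces of length at most $j$. Suppose that every prefix made of whole pieces, including the empty one, has at most $d-1$ continuations by the next piece. Then
$$|\mathcal V|\le d^{\,l/j+1}\le d\,e^{s/4}\le e^{s/2},$$
as claimed.

Otherwise $\mathcal V$ contains words $zv_1,\dots,zv_d$ with $j$-separated $v_1,\dots,v_d$. We show that this is impossible. Put
$$X_i=A_{zv_iS}\,e,\qquad Y=A_{Pu}^Te^*,\qquad Y'=A_{Pu'}^Te^*.$$
An invertible operator with condition number $\kappa$ decreases the value of $\omega$ on $k$ vectors by a factor of at most $\kappa^k$. Apply this to $A_z$, and to $A_{z'}^T$, where $z'$ is the longest common suffix of $u$ and $u'$. Since $S$ and $P$ are nondegenerate, we get
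$$\omega(X_1,\dots,X_d)\ge\Lambda^{-dl}\eta,\qquad\omega(Y,Y')\ge\Lambda^{-2l}\eta. \tag{13}$$
On the other hand, $\langle Y,X_i\rangle=\varphi_A(Puzv_iS)$ and $\langle Y',X_i\rangle=\varphi_A(Pu'zv_iS)$. Hence
$$|\langle Y-Y',X_i\rangle|\le\delta\|Y\|\,\|X_i\|,\qquad i=1,\dots,d.$$
The matrix with columns $X_i/\|X_i\|$ has norm at most $\sqrt d$. Its least singular value is therefore at least $d^{-(d-1)/2}\omega(X_1,\dots,X_d)$. Since $\omega(Y,Y')\le\|Y-Y'\|/\|Y\|$, we obtain
$$\omega(Y,Y')\,\omega(X_1,\dots,X_d)\le d^{d/2}\delta.$$
Together with (13), this gives
$$1\le d^{d/2}c_4\big(\Lambda^{d+2}\theta^{R/2}\big)^l,$$
which contradicts (12). The claim is proved.

We finish with the counting argument of Kővári, Sós and Turán [23]. Let $n_v$ be the number of words $u$ with $(u,v)\in\mathcal G$. The claim gives
$$\sum_vn_v(n_v-1)\le e^{2s}e^{s/2}.$$
By the Cauchy–Schwarz inequality,
$$|\mathcal G|\le e^s+\sum_{v:\,n_v\ge1}(n_v-1)\le e^s+\big(e^s\,e^{5s/2}\big)^{1/2}\le2e^{7s/4}.$$
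There are at most $e^{2Rs}$ pairs $(P,S)$, and $s\ge12$. Consequently
$$|L_{Ql}(B)|\le2e^{(Q-1)s}+2e^{(Q-1/4)s}\le e^{(Q-1/8)s}.$$
∎

*Proof of Proposition 3:* We show by induction that $|L_k(B)|\le e^{\sigma(k)}$ for all powers of two $k\le n$. For $k\le l_0$ this follows from $|L_k|\le m^k$. For $l_\nu<k<l_{\nu+1}$ it follows from $|L_k|\le|L_{k/2}|^2$. For $k=l_{\nu+1}$, the induction hypothesis gives $L_{l_\nu}(B)\in\mathcal L_{l_\nu}$, and Lemma 7 applies. It remains to use (11) and $l_0\le Ct$. ∎

## VI. THE ALGORITHM AND ITS COMPLEXITY

**The Algorithm.** We are given $A\in\mathcal F$ and $\varepsilon\in(0,\frac12)$.

`Step 1.` Take the least power of two $n$ with $8c_0\theta^n\le\varepsilon$. Compute the lists $L_1,L_2,\dots,L_n$, and record the rejected words.

`Step 2.` Generate the admissible words of length at most $n$, one letter at a time. Form the weighted graph $G_n$.

`Step 3.` Find $\lambda$ with $\Gamma\le\lambda\le(1+\frac\varepsilon2)\Gamma$, and compute the numbers $h(w)$ of Proposition 1. Return $\lambda$ and the polytope (5).

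`Step 4.` Find a simple cycle of $G_n^0$ with the largest geometric mean, and return the word read along it.

We count arithmetic operations and comparisons. The polytope is returned as the convex hull of a finite set of points.

*Theorem 1:* Let $\mathcal F$ be a compact set of families of $m$ nonsingular operators in $\mathbb R^d$, all having the same strictly invariant rational polyhedral cone.

a) For every $A\in\mathcal F$ and $\varepsilon\in(0,\frac12)$, the output of the algorithm satisfies (1).

b) There are $\alpha\in(0,1)$ and $C$ with the following property. For every $t\ge1$ there is a set $E_t\subset\mathcal F$ of measure at most $e^{-t}$ such that, for all $A\in\mathcal F\setminus E_t$ and all $\varepsilon\in(0,\frac12)$, the number of operations, the number of vertices of the polytope and the length of the word are at most
$$\exp\Big(C\,t^{1-\alpha}\ln^\alpha\frac1\varepsilon\Big). \tag{14}$$

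*Proof:* a) By Proposition 1, $A_aM\subset\lambda M$, and hence $\hat\rho\le\lambda$. For the returned word $w$, the same proposition gives
$$\lambda\le\Big(1+\frac\varepsilon2\Big)e^{2c_0\theta^n}\rho(A_w)^{1/|w|}\le(1+\varepsilon)\,\rho(A_w)^{1/|w|}.$$

b) Let $\ell$ be the largest size of the lists computed in Step 1. Suppose that the length of an admissible word lies between $k$ and $2k$, where $k\le n$ is a power of two. Then the word is determined by its length and by its prefix and suffix of length $k$, both of which belong to $L_k$. So $G_n$ has at most $(n+1)\ell^2$ vertices. This bounds the length of the returned word and, up to a constant factor, the number of vertices of $M$.

Steps 1 and 2 take a number of operations polynomial in $n$ and $\ell$. An optimal cycle is found in polynomial time by Karp's algorithm [24], written multiplicatively. Geometric means are compared by raising them to integer powers. All weights lie between two positive constants, so $\lambda$ is found by $O(\ln\frac1\varepsilon)$ bisections. The numbers $h(w)$ are computed by the Bellman–Ford recursion.

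The total cost is thus polynomial in $n$ and $\ell$. Since $n\le C\ln\frac1\varepsilon$, Proposition 3 with $B=A$ gives (14). ∎

*Corollary 1:* For almost every family of $m$ operators in $\mathbb R^d$ that has a strictly invariant cone, there are $\alpha<1$ and $C$ such that, for every $\varepsilon\in(0,\frac12)$, the algorithm produces the certificates (1) in at most $\exp\big(C\ln^\alpha\frac1\varepsilon\big)$ operations.

*Proof:* Families containing a singular operator form a null set. The other families with a strictly invariant cone are covered by countably many sets $\mathcal F$ as in Theorem 1. For each of them, $\bigcap_{t\in\mathbb N}E_t$ has measure zero. ∎

*Theorem 2:* For almost every finite family with a strictly invariant cone, there are $\beta>1$ and $c>0$ such that, for all large $k$,
$$0\le\hat\rho-\max_{1\le|w|\le k}\rho(A_w)^{1/|w|}\le\hat\rho\,\exp\big(-c\ln^\beta k\big).$$

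*Proof:* Take $\alpha$ and $C$ from Corollary 1, and define $\varepsilon$ by $C\ln^\alpha\frac1\varepsilon=\ln k$. The returned word has length at most $k$. By (1), its error is at most $\varepsilon\hat\rho$. This gives the assertion with $\beta=1/\alpha$. ∎

*Example 1:* For positive matrices, no data beyond the entries are needed. Take the positive orthant as $K$, and put $e=(1,\dots,1)$ and $e^*=e/d$. Let $k\ge2$ be the least integer such that all entries lie strictly between $1/k$ and $k$. Then $\Delta\le4\ln k$ in Lemma 1, so we may take
$$\theta=\frac{k^2-1}{k^2+1},\qquad c_0=7k.$$
There are countably many such choices. Hence a single algorithm is correct for all positive families and has the complexity of Corollary 1 for almost all of them.

*Remark 1:* The bound (14) also holds for the number of bit operations needed to approximate $\hat\rho$. Round the entries of $A$ to $b$ binary places, obtaining a family $B$. Strict invariance shows that, for large $b$, the operators $B_a-(1-C2^{-b})A_a$ and $(1+C2^{-b})A_a-B_a$ preserve $K$. Therefore
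$$|\ln\varphi_B(w)-\ln\varphi_A(w)|\le C|w|2^{-b}.$$
For a suitable $b=O(n)$, the family $B$ satisfies (2), is $n$-close to $A$, and has $|\ln\hat\rho(B)-\ln\hat\rho(A)|\le\theta^n$. Run the algorithm on $B$ in exact rational arithmetic. Proposition 3 bounds $\ell$, and all numbers that occur have bit length polynomial in $n$ and $\ell$.

*Remark 2:* The parameter $t$ gives a bound for randomly perturbed input. Let $A$ be uniformly distributed in a cube of side $\delta\le1$ contained in $\mathcal F$. Then, with probability at least $1-p$, the bound (14) holds for all $\varepsilon$ with $t=1+\ln\frac1p+N\ln\frac1\delta$.

*Remark 3:* The exponent $\alpha$ given by the proof depends on $\mathcal F$ and is close to $1$. We do not know whether (14) can be replaced by a power of $\ln\frac1\varepsilon$ in every dimension. The cone is used for the contraction (2), and also for the convexity of $\mathcal P$, which lets us join every family to $A^\circ$. An extension to general irreducible families would need substitutes for both properties.
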